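\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\AN}{A_{\N}}
\newcommand{\KN}{K_{\N}}
\newcommand{\KG}{\mathcal{K_G}}
\newcommand{\Aols}{\check{\mathbf{A}}_t}
\newcommand{\ANhat}{\widehat{\mathbf{A}}_{\N,t}}
\newcommand{\Gzero}{\widehat{\mathbf{\Gamma}}_t(0)}
\newcommand{\Gone}{\widehat{\mathbf{\Gamma}}_t(1)}
\newcommand{\Tzero}{\widetilde{\mathbf{\Gamma}}_t(0)}
\newcommand{\Tone}{\widetilde{\mathbf{\Gamma}}_t(1)}
\newcommand{\Atil}{\widetilde{\mathbf{A}}_t}
\newcommand{\projN}{\operatorname{Proj}_{\mathcal{G}_{\N}}}
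\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Central Limit Theorem for Graph Learning from Matrix-valued Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Bigot and Maabout estimate the graph of a sensor network by projecting the least squares estimator of a vector auto-regression onto a space of Kronecker sums. Their main theorem states that the estimated graph is asymptotically normal. It is deduced from the central limit theorem for least squares, whose standard proofs combine a law of large numbers with a central limit theorem for dependent variables. This note proves the theorem, under the same assumptions, without any of these results. Two first-order linear recursions give the joint characteristic function of the score and the sample covariance, and the theorem follows from L\'evy's continuity theorem. No truncation, blocking or stopping is needed. The Wald test and the asymptotics under periodic trends are obtained as short consequences.
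\end{abstract}

\section{Introduction}\label{sec:intro}

When a graph is learned from time series, one needs to decide which of the estimated edges can be told apart from noise. \citet{jiang2021} treat this question for $N$ sensors that each record $F$ features. The vectorized data follow a vector auto-regressive (VAR) model
\begin{equation}\label{eq:var}
\x_\tau=A\x_{\tau-1}+\z_\tau ,
\end{equation}
and the adjacency matrix $\AN$ of the sensors is a component of $A$. It is estimated by projecting the ordinary least squares (OLS) estimator $\Aols$. Their main theorem, Theorem~3.4, is a central limit theorem (CLT) for this projection, and their test for edges rests on it.

The projection is linear, so all the difficulty lies in the CLT for $\Aols$, which they quote from \citet[Section 3.2.2]{lutkepohl2005}. A complete proof has to analyse the two factors in
\begin{equation}\label{eq:error}
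\sqrt t\,(\Aols-A)=S_t\,\Gzero^{-1},
\end{equation}
namely the score and the sample covariance
\begin{equation}\label{eq:SG}
S_t=\frac1{\sqrt t}\sum_{\tau=1}^t\z_\tau\x_{\tau-1}^\top,
\qquad
\Gzero=\frac1t\sum_{\tau=1}^t\x_{\tau-1}\x_{\tau-1}^\top .
\end{equation}
This problem goes back to \citet{mann1943}. The proofs in use today follow two main lines.

The first line cuts the moving average representation of $\x_\tau$ after finitely many terms. It applies the CLT for $m$-dependent sequences \citep{hoeffding1948}, and then removes the cut by a second passage to the limit; see \citet[Section 8.10]{brockwell1991} for the scalar case. The $m$-dependent CLT is itself reduced to the independent one by blocking. A law of large numbers for $\Gzero$ is proved separately.

The second line, which is the shortest one known to us, uses that $\sqrt t\,S_t$ is a martingale \citep{anderson1992,hamilton1994}. One proves the law of large numbers for $\Gzero$, checks a Lindeberg condition, and applies the martingale CLT \citep{brown1971,hall1980}. The usual proofs of the latter stop the martingale to bound its quadratic variation, expand a compensated exponential, and finally remove both the compensator and the stopping. Recent work on least squares for auto-regressions still relies on this line \citep{zhou2026,sluis2026}.

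Here the characteristic function of the pair $(S_t,\Gzero)$ is computed directly, one sample at a time. If the summands were independent, a Taylor expansion would be enough. Dependence adds one term: the covariance between the exponential accumulated up to time $\tau$ and the matrix $\x_\tau\x_\tau^\top$. The main observation is that \emph{this covariance satisfies a linear recursion of its own}. At each step it is contracted by the factor $\|A\|_2^2$ and perturbed by $O(t^{-1/2})$, so it remains $O(t^{-1/2})$. This single estimate replaces both the law of large numbers and the CLT for dependent variables. The resulting proof is the textbook proof of the CLT for independent variables with third moments, plus one recursion.

Lastly, several ideas in the argument are borrowed. Expanding one summand at a time is the method of \citet{lindeberg1922}. For dependent sequences, \citet{rio1997} controls the resulting covariances by telescoping over the past, and \citet{tikhomirov1980} derives an approximate linear equation for the characteristic function. Averaging a fast variable against a slow one is also the principle of perturbed test functions \citep{kushner1984}. The closest argument known to us is that of \citet[Section 3.1]{srikant2026}. To obtain Wasserstein rates for Markov chains by Stein's method, he bounds the analogous covariance through a Poisson equation and a summation by parts. What this note adds is that, for Model \eqref{eq:var}, the covariance recursion closes in one step, and that the same computation gives the limit of $\Gzero$. The limit theorems themselves are not new.

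\paragraph*{Outlines}
Section \ref{sec:model} sets out the model and its second moments. Section \ref{sec:clt} states the characteristic function estimate, the main theorem and the Wald test. Section \ref{sec:trend} adds periodic trends. The proofs are in the appendices, and Table \ref{tbl} lists the notations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{l X}
$\vect(B)$ & The columns of $B$, stacked in one vector.\\
$\svec(B)$ & The entries of $B$ strictly above the diagonal, listed row by row.\\
$\langle B,C\rangle$ & $\tr(B^\top C)$, with no conjugation for complex matrices.\\
$|\cdot|$ & Modulus, Euclidean norm or Frobenius norm.\\
$\|B\|_2$ & Spectral norm.\\
$\|X\|_{L^p}$ & $(\E|X|^p)^{1/p}$.
\end{tabularx}
\caption{\textit{Notations.}}\label{tbl}
\end{table}

\section{Matrix-variate AR(1) Models and Their Second Moments}\label{sec:model}

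In this section, the setting of \citet{jiang2021} is recalled, and the three properties of it that drive the proof are derived. Let $\KG$ be the space of $NF\times NF$ matrices
\begin{equation}\label{eq:KG}
M_{\mathrm D}+M_{\mathrm F}\otimes I_N+I_F\otimes M_{\N},
\end{equation}
where $M_{\mathrm D}$ is diagonal, and $M_{\mathrm F}\in\R^{F\times F}$, $M_{\N}\in\R^{N\times N}$ are symmetric with zero diagonals. The samples $\x_\tau\in\R^{NF}$ satisfy Equation \eqref{eq:var} for $\tau\ge1$, with $A\in\KG$. The spatial graph $\AN$ is the component $M_{\N}$ of $A$.

\begin{assump}\label{as:stable}
$\rho:=\|A\|_2<1$.
\end{assump}

\begin{assump}\label{as:noise}\leavevmode
\begin{enumerate}
\item The vectors $\z_\tau$, $\tau\in\mathbb Z$, are independent and centered.
\item They share a non-singular covariance $\Sigma$, and $\sup_\tau\E|\z_\tau|^4<\infty$.
\item $\x_0=\sum_{j\ge0}A^j\z_{-j}$.
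\end{enumerate}
\end{assump}

Let $\F_\tau=\sigma(\z_s:s\le\tau)$. For all $\tau\ge0$ we have $\x_\tau=\sum_{j\ge0}A^j\z_{\tau-j}$. Thus $\x_\tau$ is $\F_\tau$-measurable, and Minkowski's inequality gives $\|\x_\tau\|_{L^4}\le\sup_s\|\z_s\|_{L^4}/(1-\rho)$. Its covariance $\Gamma:=\Gamma(0)$ does not depend on $\tau$, since
\begin{equation}\label{eq:lyap}
\E[\x_\tau\x_\tau^\top]=\sum_{j\ge0}A^j\Sigma(A^j)^\top=\Gamma,
\qquad \Gamma=A\Gamma A^\top+\Sigma .
\end{equation}
In particular $\Gamma\succeq\Sigma$ is invertible. The matrices $D_\tau:=\x_\tau\x_\tau^\top-\Gamma$ therefore satisfy
\begin{equation}\label{eq:D}
\E D_\tau=0,\qquad
\sup_\tau\|D_\tau\|_{L^2}<\infty,\qquad
\E[D_\tau\mid\F_{\tau-1}]=AD_{\tau-1}A^\top .
\end{equation}
The last identity, for $\tau\ge1$, comes from $\E[\x_\tau\x_\tau^\top\mid\F_{\tau-1}]=A\x_{\tau-1}\x_{\tau-1}^\top A^\top+\Sigma$ and Equation \eqref{eq:lyap}.

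\begin{remark}
These are Assumptions 2.1 and 3.3 of \citet{jiang2021}. As there, the noise need not be identically distributed. Their Assumption 3.3 prints ``singular'' where their Section 4 has ``non-singular''. The proof of Theorem \ref{thm:main} only needs $\Gamma$ to be invertible, which is required to state it, so both readings are covered.
\end{remark}

\section{Central Limit Theorem for the Spatial Graph}\label{sec:clt}

In this section, the projection is first written as a matrix. The characteristic function estimate is then stated, followed by its consequences.

\subsection{Projection onto $\KG$}

Let $\KN$ be the set of pairs $k=(n,n')$ with $1\le n<n'\le N$. Let $E_k\in\R^{N\times N}$ have ones at $(n,n')$ and $(n',n)$ and zeros elsewhere, and put $U_k=\frac1{2F}I_F\otimes E_k$.

The free parameters in \eqref{eq:KG} occupy pairwise disjoint sets of entries, and $[M_{\N}]_{n,n'}$ occupies the $2F$ non-zero entries of $U_k$. The constant closest to a list of numbers in the least squares sense is their average. Hence the matrix of $\KG$ closest to a matrix $B$ in Frobenius norm has spatial component
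\[
\projN(B)=\sum_{k\in\KN}\langle U_k,B\rangle E_k .
\]
In particular $\projN(A)=\AN$, and
\begin{equation}\label{eq:L}
\svec\big(\projN(B)\big)=L\vect(B),\qquad
L:=\sum_{k\in\KN}\svec(E_k)\vect(U_k)^\top .
\end{equation}

\subsection{Joint Characteristic Function of the Score and the Sample Covariance}

All the probabilistic work is done in Proposition \ref{prop:cf}.

\begin{prop}\label{prop:cf}
Let Assumptions \ref{as:stable} and \ref{as:noise} hold. Fix $B,C\in\R^{NF\times NF}$ and put
\[
\sigma^2=\langle B^\top\Sigma B,\Gamma\rangle=\vect(B)^\top(\Gamma\otimes\Sigma)\vect(B).
\]
Then, as $t\to\infty$,
\[
\E\exp\Big(\ii\langle B,S_t\rangle+\ii\langle C,\Gzero-\Gamma\rangle\Big)=e^{-\sigma^2/2}+O(t^{-1/2}).
\]
\end{prop}

The proof, given in Appendix \ref{app:clt}, shows that each sample multiplies the characteristic function by $1-\sigma^2/(2t)$, up to an error $O(t^{-3/2})$. The limit is Gaussian in $B$, which is the CLT for the score. It does not depend on $C$, which is the law of large numbers for the sample covariance.

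\subsection{Projected OLS Estimator and Wald Test}

With $\Gone=\frac1t\sum_{\tau=1}^t\x_\tau\x_{\tau-1}^\top$, the estimators are
\[
\Aols=\Gone\,\Gzero^{-1},\qquad \ANhat=\projN(\Aols).
\]
Statistics that involve the inverse of a singular matrix may be given any value. The proofs show that this happens with probability tending to zero.

\begin{theorem}[{\citealp[Theorem 3.4]{jiang2021}}]\label{thm:main}
Under Assumptions \ref{as:stable} and \ref{as:noise}, as $t\to\infty$,
\[
\sqrt t\,\svec(\ANhat-\AN)\xrightarrow{d}\mathcal N(0,\Sigma_{\N}),
\]
where, with $\Sigma_{ols}=\Gamma^{-1}\otimes\Sigma$,
\[
\Sigma_{\N}=\sum_{k,k'\in\KN}\vect(U_k)^\top\Sigma_{ols}\vect(U_{k'})\;\svec(E_k)\svec(E_{k'})^\top .
\]
\end{theorem}

The theorem is obtained by inserting the limit from Proposition \ref{prop:cf} into Equations \eqref{eq:error} and \eqref{eq:L}. For details, see Appendix \ref{app:clt}.

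To test $P$ distinct edges, let $R$ be the matrix that extracts the corresponding $P$ coordinates of $\svec(\AN)$. Put $\widehat\alpha_t=R\svec(\ANhat)$ and
\begin{align*}
\widehat{\mathbf\Sigma}_t&=\Gzero-\Gone\Gzero^{-1}\Gone^\top,\\
\widehat{\mathbf\Sigma}_{W,t}&=RL\big(\Gzero^{-1}\otimes\widehat{\mathbf\Sigma}_t\big)(RL)^\top .
\end{align*}

\begin{corollary}[{\citealp[Corollary 3.4.1]{jiang2021}}]\label{cor:wald}
If moreover $R\svec(\AN)=0$, then
$t\,\widehat\alpha_t^\top\widehat{\mathbf\Sigma}_{W,t}^{-1}\widehat\alpha_t\xrightarrow{d}\chi^2(P)$.
\end{corollary}

\section{Extension to Periodic Trends}\label{sec:trend}

The augmented model of \citet[Section 4]{jiang2021} is now considered. One observes $\y_\tau=\mathbf b^0_\tau+\x_\tau$, where $\x_\tau$ is as above and $\mathbf b^0_\tau$ is an unknown deterministic sequence of known period $M$. For $t\ge M$ and $m=0,\dots,M-1$, let $I_{m,t}$ be the set of $\tau\in\{1,\dots,t\}$ congruent to $m$ modulo $M$. Let $\bar\y_{m,t}$ and $\underline\y_{m-1,t}$ be the averages of $\y_\tau$ and of $\y_{\tau-1}$ over $\tau\in I_{m,t}$. The estimator of $A$ becomes $\Atil=\Tone\Tzero^{-1}$, with
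\begin{align*}
\Tzero&=\frac1t\sum_{m=0}^{M-1}\sum_{\tau\in I_{m,t}}(\y_{\tau-1}-\underline\y_{m-1,t})(\y_{\tau-1}-\underline\y_{m-1,t})^\top,\\
\Tone&=\frac1t\sum_{m=0}^{M-1}\sum_{\tau\in I_{m,t}}(\y_{\tau}-\bar\y_{m,t})(\y_{\tau-1}-\underline\y_{m-1,t})^\top .
\end{align*}

\begin{prop}[{\citealp[Proposition 4.1]{jiang2021}}]\label{prop:trend}
Under Assumptions \ref{as:stable} and \ref{as:noise}, as $t\to\infty$,
\begin{enumerate}
\item $\Tzero\xrightarrow{p}\Gamma$ and $\Tone\xrightarrow{p}A\Gamma=\E[\x_\tau\x_{\tau-1}^\top]$,
\item $\bar\y_{m,t}\xrightarrow{p}\mathbf b^0_m$, $\underline\y_{m-1,t}\xrightarrow{p}\mathbf b^0_{m-1}$ and $\Atil\xrightarrow{p}A$,
\item $\sqrt t\,\vect(\Atil-A)\xrightarrow{d}\mathcal N(0,\Sigma_{ols})$.
\end{enumerate}
Theorem \ref{thm:main} and Corollary \ref{cor:wald} also hold for these estimators.
\end{prop}

The proof is in Appendix \ref{app:trend}. It needs only a variance bound for the seasonal means, in place of the CLT for these means and the expansion of the matrix inverse used in the original proof.

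\section{Conclusion}

In this note, the CLT for the projected OLS estimator is proved directly from the model assumptions. The dependence between samples is handled by the identity $\E[D_\tau\mid\F_{\tau-1}]=AD_{\tau-1}A^\top$, which is used once. The structure of $\KG$ enters only at the last step, so the proof applies to the projection onto any linear space containing $A$, including directed graphs and multiway Kronecker sums. The martingale approach keeps the advantage of allowing weaker conditions on the noise than those of Theorem \ref{thm:main}; such extensions are not pursued here.

\appendix

\section{Proof of Results in Section \ref{sec:clt}}\label{app:clt}

Besides elementary inequalities, only the following facts on random vectors are used \citep[Chapter 2]{vaart1998}.
\begin{itemize}
\item \emph{L\'evy's continuity theorem.} If the characteristic functions of $X_t$ converge pointwise to that of $X$, then $X_t\xrightarrow{d}X$.
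\item \emph{Continuous mapping.} If $X_t\xrightarrow{d}X$ and a measurable map $g$ is almost surely continuous at $X$, then $g(X_t)\xrightarrow{d}g(X)$.
\item \emph{Slutsky's lemma.} Convergence to a constant in distribution and in probability are equivalent. If $X_t\xrightarrow{d}X$ and $X'_t\xrightarrow{p}c$ for a constant $c$, then $(X_t,X'_t)\xrightarrow{d}(X,c)$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:cf}]
For $1\le\tau\le t$, define
\[
a_\tau=\frac{\z_\tau^\top B\x_{\tau-1}}{\sqrt t},\qquad
b_\tau=\frac{\langle C,D_{\tau-1}\rangle}{t},\qquad
Y_\tau=Y_{\tau-1}\,e^{\ii(a_\tau+b_\tau)},\quad Y_0=1 .
\]
Then $Y_\tau$ is $\F_\tau$-measurable, $|Y_\tau|=1$, and the quantity to be computed is $\E Y_t$. The constants in $O(\cdot)$ below depend on neither $\tau$ nor $t$. By the independence of $\z_\tau$ and $\x_{\tau-1}$ and the moment bounds of Section \ref{sec:model},
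\begin{equation}\label{eq:size}
\|a_\tau\|_{L^3}\le\frac{\|B\|_2\,\|\z_\tau\|_{L^3}\|\x_{\tau-1}\|_{L^3}}{\sqrt t}=O(t^{-1/2}),
\qquad \|b_\tau\|_{L^2}=O(t^{-1}).
\end{equation}

\emph{First recursion.} Let $H_\tau=\E[Y_\tau D_\tau]$. Write $Y_\tau=Y_{\tau-1}+(Y_\tau-Y_{\tau-1})$ and condition the first term on $\F_{\tau-1}$. By Equation \eqref{eq:D},
\[
H_\tau=AH_{\tau-1}A^\top+\E\big[(Y_\tau-Y_{\tau-1})D_\tau\big],\qquad H_0=0 .
\]
Since $|Y_\tau-Y_{\tau-1}|\le|a_\tau|+|b_\tau|$, the Cauchy--Schwarz inequality and Equation \eqref{eq:size} give $|H_\tau|\le\rho^2|H_{\tau-1}|+O(t^{-1/2})$. Summing the geometric series,
\begin{equation}\label{eq:H}
|H_\tau|=O(t^{-1/2}).
\end{equation}

\emph{Second recursion.} For real $a$ and $b$, write $e^{\ii(a+b)}=1+\ii a+\ii b-\frac{a^2}2+r$. Then
\[
r=\Big(e^{\ii a}-1-\ii a+\frac{a^2}2\Big)+(e^{\ii b}-1-\ii b)+(e^{\ii a}-1)(e^{\ii b}-1),
\]
so $|r|\le|a|^3+b^2+|ab|$. For $(a,b)=(a_\tau,b_\tau)$, Equation \eqref{eq:size} yields $\E|r|=O(t^{-3/2})$. Moreover $b_\tau$ is $\F_{\tau-1}$-measurable, $\E[a_\tau\mid\F_{\tau-1}]=0$, and
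\[
\E[a_\tau^2\mid\F_{\tau-1}]=\frac{\x_{\tau-1}^\top B^\top\Sigma B\,\x_{\tau-1}}t=\frac{\sigma^2+\langle B^\top\Sigma B,D_{\tau-1}\rangle}t .
\]
Multiplying the expansion by $Y_{\tau-1}$ and taking expectations, we get
\[
\E Y_\tau=\Big(1-\frac{\sigma^2}{2t}\Big)\E Y_{\tau-1}
+\frac1t\Big\langle\ii C-\frac12B^\top\Sigma B,\;H_{\tau-1}\Big\rangle+O(t^{-3/2}).
\]
By Equation \eqref{eq:H}, the middle term is also $O(t^{-3/2})$. For $t\ge\sigma^2$ the factor $1-\sigma^2/(2t)$ lies in $[0,1]$, so the $t$ errors add up to $O(t^{-1/2})$. Therefore
\[
\E Y_t=\Big(1-\frac{\sigma^2}{2t}\Big)^t+O(t^{-1/2})=e^{-\sigma^2/2}+O(t^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:cf} and L\'evy's continuity theorem,
\begin{equation}\label{eq:joint}
\big(S_t,\Gzero\big)\xrightarrow{d}(S,\Gamma),\qquad\vect(S)\sim\mathcal N(0,\Gamma\otimes\Sigma).
\end{equation}
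In particular, $\Gzero$ is invertible with probability tending to one. On that event, the identity $\Gone=A\Gzero+t^{-1/2}S_t$ gives Equation \eqref{eq:error}. By continuous mapping,
\begin{equation}\label{eq:ols}
\sqrt t\,\vect(\Aols-A)\xrightarrow{d}\vect(S\Gamma^{-1})=(\Gamma^{-1}\otimes I_{NF})\vect(S)\sim\mathcal N(0,\Sigma_{ols}).
\end{equation}
Finally, Equation \eqref{eq:L} gives $\svec(\ANhat-\AN)=L\vect(\Aols-A)$ and $L\Sigma_{ols}L^\top=\Sigma_{\N}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
Equations \eqref{eq:joint} and \eqref{eq:ols} imply $\Gzero\xrightarrow{p}\Gamma$ and $\Aols\xrightarrow{p}A$. Hence
\[
\widehat{\mathbf\Sigma}_t=\Gzero-\Aols\Gzero\Aols^\top\xrightarrow{p}\Gamma-A\Gamma A^\top=\Sigma,
\]
and $\widehat{\mathbf\Sigma}_{W,t}\xrightarrow{p}V:=RL\,\Sigma_{ols}(RL)^\top$. The rows of $RL$ are $P$ of the vectors $\vect(U_k)^\top$, which are non-zero with disjoint supports. As $\Sigma_{ols}$ is positive definite, so is $V$. Under the null hypothesis, Theorem \ref{thm:main} gives $\sqrt t\,\widehat\alpha_t\xrightarrow{d}W\sim\mathcal N(0,V)$. The statistic thus converges in distribution to $W^\top V^{-1}W\sim\chi^2(P)$.
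\end{proof}

\section{Proof of Proposition \ref{prop:trend}}\label{app:trend}

Let $p_m$ be the cardinality of $I_{m,t}$, and let $u_m$ and $v_m$ be the averages of $\x_{\tau-1}$ and of $\z_\tau$ over $\tau\in I_{m,t}$. An average of $p_m$ noise vectors with distinct indices has $L^2$ norm $(\tr\Sigma/p_m)^{1/2}$. Since
\[
u_m=\sum_{j\ge0}A^j\,\frac1{p_m}\sum_{\tau\in I_{m,t}}\z_{\tau-1-j},
\]
Minkowski's inequality gives
\begin{equation}\label{eq:means}
\|v_m\|_{L^2}=\sqrt{\frac{\tr\Sigma}{p_m}},\qquad
\|u_m\|_{L^2}\le\frac1{1-\rho}\sqrt{\frac{\tr\Sigma}{p_m}} .
\end{equation}
By periodicity, $\underline\y_{m-1,t}=\mathbf b^0_{m-1}+u_m$ and $\bar\y_{m,t}=\mathbf b^0_m+Au_m+v_m$. As $p_m\to\infty$, both trend estimators are consistent. Moreover, for $\tau\in I_{m,t}$,
\[
\y_{\tau-1}-\underline\y_{m-1,t}=\x_{\tau-1}-u_m,\qquad
\y_\tau-\bar\y_{m,t}=A(\x_{\tau-1}-u_m)+\z_\tau-v_m .
\]
Put $\widetilde S_t=\sqrt t\,\big(\Tone-A\Tzero\big)$. Expanding the products, we obtain
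\[
\Tzero=\Gzero-\frac1t\sum_{m=0}^{M-1}p_mu_mu_m^\top,\qquad
\widetilde S_t=S_t-\frac1{\sqrt t}\sum_{m=0}^{M-1}p_mv_mu_m^\top .
\]
By Equation \eqref{eq:means} and the Cauchy--Schwarz inequality, both sums are bounded in $L^1$. So $(\widetilde S_t,\Tzero)$ has the same limit $(S,\Gamma)$ as in Equation \eqref{eq:joint}. Since $\Tone=A\Tzero+t^{-1/2}\widetilde S_t$, item 1 follows. The proofs of Theorem \ref{thm:main} and Corollary \ref{cor:wald} use the samples only through this joint limit and this identity. They therefore apply to the new estimators, which gives item 3, the consistency of $\Atil$, and the last assertion. \qed

\end{document}
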